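\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\large\bf Lyapunov Stability of Two-Layer Extremum Seeking\\ for Nonholonomic Systems:\\ Continuous versus Sampled Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Grushkovskaya and Zuyev coupled a sampled oscillating stabilizer for a nonholonomic system with a Lie bracket extremum seeker and proved practical stability. They asked whether the optimum can be made asymptotically stable in the sense of Lyapunov. For their example, the Brockett integrator with the cost $\|x\|^2$, the answer is shown to be negative for all generating functions admitted by their theorem, all gains, and all sampling periods shorter than the dither periods.
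Instability is also proved for every degree of nonholonomy $\nu\ge2$, assuming fast sampling and a transversal dither, for almost every cost in a family of $C^2$-small perturbations of a strongly convex cost.
For regular generating functions vanishing at the known minimal value, a small fixed dither period, and a gain inversely proportional to the sampling period $\eps$, the residual error is $O(\eps^{1/(\nu-1)})$. This exponent cannot be improved in general.
If the cost is read only at the sampling instants, the same generating functions give exponential stability for small dither periods under an explicit phase condition, for every $\nu$ and with fixed ratios between the time scales.
\end{abstract}

\section{Introduction}

An extremum seeking controller looks for the minimizer of a cost function whose values can be measured but whose formula is unknown. The classical theory for dynamic plants~\cite{KW00,TNM06,Durr17} gives practical stability: the state approaches a neighborhood of the minimizer and keeps oscillating there. When the minimal value is known, these oscillations can be removed for integrators. One uses a Lie bracket scheme~\cite{Durr13} whose generating functions vanish at that value~\cite{SD17,GZE18}. An extension to a class of dynamic plants is given in~\cite{GE21}, and a different route, through decaying dithers and growing demodulation gains, is taken in~\cite{YDK24}.

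Nonholonomic systems are harder, because no continuous time-invariant feedback stabilizes them~\cite{Bro83}. Practical stability was obtained by model-free approximation of higher order brackets in~\cite{Sut20}, and by a two-layer algorithm in the work of Grushkovskaya and Zuyev~\cite{GZ20}. In that algorithm a model-based inner loop makes the state $x$ follow a reference $\xi$, and a model-free outer loop moves $\xi$ according to the measured cost. Each loop can be exponentially stable on its own. Nevertheless, the simulations in~\cite[Section~4]{GZ20} show persistent oscillations even with vanishing generating functions, and the authors ask whether their algorithm can be asymptotically stable in the sense of Lyapunov. Inner loops for higher degrees of nonholonomy have since been designed for a fixed target~\cite{GZ24,GHZ26}. To our knowledge, the question about the interconnection has remained open.

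The goal of this paper is to answer it and to remove the cause of the oscillations. We work with sampled solutions, as in~\cite{GZ20}, and with locally strongly convex costs whose minimal value is zero.
\begin{itemize}
\item In the example of~\cite{GZ20}, the optimum is \emph{unstable} for every vanishing generating function allowed there and every gain, whenever the sampling period is shorter than the dither periods (Theorem~\ref{t:bro}).
\item Instability also occurs for every degree of nonholonomy $\nu$ and a broad class of inner loops. Here we assume fast sampling and a transversality condition on the dither, and the result holds for almost every cost in a family of $C^2$-small perturbations (Theorem~\ref{t:unst}).
\item For regular generating functions, a small fixed dither period and a gain of order $1/\eps$, the residual error is $O(\eps^{1/(\nu-1)})$ in the sampling period $\eps$ (Theorem~\ref{t:up}). Under the transversality condition the exponent is optimal.
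\item Discarding the measurements between the sampling instants turns practical stability into exponential stability, for regular generating functions and small dither periods, provided that a phase condition holds (Theorem~\ref{t:samp}). The ratios of the time scales stay fixed. The condition is sharp, up to the borderline case, for the standard generating functions.
\end{itemize}

Some of the tools are borrowed. Sampling the cost is standard in extremum seeking~\cite{TP01}, and phase conditions are familiar for linear actuators~\cite{AK03}. The averaging computations follow~\cite{Durr13,GZE18}, and the use of random perturbations to exclude exceptional costs is in the spirit of~\cite{HSY92}.

Section~\ref{s:prel} fixes the setting and explains the idea. The control laws and the general theorems are stated in Section~\ref{s:main}. Section~\ref{s:ex} treats the Brockett integrator, and Section~\ref{s:con} lists what is left open. Appendix~A collects three lemmas, and Appendices~B--E prove the theorems.

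\section{Preliminaries}\label{s:prel}
\subsection{Notations and Definitions}

$\ii$ is the imaginary unit, and $\Re$, $\Im$ act on vectors componentwise;

$L_fh$ is the derivative of $h$ along a vector field $f$, and $[f,g]=L_fg-L_gf$;

$\mathcal D^l(x)$ is the span at $x$ of all Lie brackets of $f_1,\dots,f_m$ of length at most $l$;

$c,C$ are positive constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

For $\eps>0$, let $t_j=j\eps$ and $I_j=[t_j,t_{j+1})$. The closed loops below have the state $(x,\xi)\in\R^n\times\R^n$ and the target $(x^*,x^*)$. We write $x^j=x(t_j)$, $\xi^j=\xi(t_j)$, and
\[
d^j=x^j-\xi^j,\qquad E_j=\|x^j-x^*\|+\|d^j\|,\qquad R_j=\sup_{t\in I_j}\|x(t)-x^j\| .
\]
Thus $d^j$ is the tracking error, and $R_j$ is the excursion of the plant during one sampling period. All solutions are $\pi_\eps$-solutions~\cite{Zu16,GZ20}: on $I_j$, the control is computed from $t$ and the frozen values $x^j,\xi^j$.

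\begin{definition}
The point $(x^*,x^*)$ is \emph{stable} if all solutions with sufficiently small $E_0$ remain in any prescribed neighborhood of it for $t\ge0$, and \emph{unstable} otherwise. Its \emph{residual radius} is
\[
\rho^*=\lim_{s\downarrow0}\ \sup\{\|x(t)-x^*\|:\ t\ge0,\ E_0\le s\}.
\]
\end{definition}
In particular, $\rho^*>0$ implies instability.

\subsection{Problem statement \& Main idea}

We study the system
\begin{equation}\label{sys}
\dot x=\sum_{i=1}^m u_if_i(x),\qquad y=J(x),\qquad x\in\R^n,\quad m<n.
\end{equation}
The vector fields $f_i$ are smooth and linearly independent, and $\mathcal D^\nu(x)=\R^n$ for all $x$, where $\nu\ge2$. By a \emph{cost} we mean a function $J\in C^2(\R^n)$ with positive definite Hessian and $\min J=J(x^*)=0$. Its sublevel sets are compact, and on compact sets
\[
\sqrt{J(x)}\asymp\|\nabla J(x)\|\asymp\|x-x^*\| .
\]

\begin{problem}
Decide whether the algorithm of~\cite{GZ20} can make $(x^*,x^*)$ asymptotically stable. If it cannot, find the size of the residual error and a modification that removes it.
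\end{problem}

The solution rests on two observations.

(1) \underline{Self-excitation.} To correct an error $s$ in a direction that needs brackets of length $\nu$, the plant makes a detour of size $s^{1/\nu}$. The outer loop measures the cost along this detour and responds by moving $\xi$ by about $\eps s^{1/\nu}$. The map $s\mapsto\eps s^{1/\nu}$ repels from zero, and at its positive fixed point the detour has size $\eps^{1/(\nu-1)}$. The difficulty is that the response is an oscillatory integral, which may cancel. We exclude persistent cancellation by a probabilistic argument in general, and by Wiener's Tauberian theorem for the Brockett integrator.

(2) \underline{Synchronized measurements.} At the sampling instants the detour is over, and the plant looks like a linear first order lag. An outer loop that reads the cost only at these instants does not see the detours.

\section{Main results}\label{s:main}
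\subsection{Control design}

The \emph{inner loop} has a gain $\gamma_1>0$, and we put $\theta=\eps\gamma_1$. For $\nu=2$, suppose that the columns $f_i$, $i\in S_1$, and $[f_{i_1},f_{i_2}]$, $(i_1,i_2)\in S_2$, form an invertible matrix $\mathcal F(x)$. The control of~\cite{GZ20} is
\begin{equation}\label{inner}
\begin{aligned}
u_i&=\sum_{i_1\in S_1}a_{i_1}\delta_{ii_1}+\sum_{(i_1,i_2)\in S_2}\sqrt{\frac{4\pi\kappa_{i_1i_2}|a_{i_1i_2}|}{\eps}}\\
&\qquad\times\Big(\delta_{ii_1}\operatorname{sign}(a_{i_1i_2})\cos\frac{2\pi\kappa_{i_1i_2}t}{\eps}+\delta_{ii_2}\sin\frac{2\pi\kappa_{i_1i_2}t}{\eps}\Big),
\end{aligned}
\end{equation}
with $a=-\gamma_1\mathcal F^{-1}(x^j)d^j$ on $I_j$, Kronecker symbols $\delta_{ii_1},\delta_{ii_2}$, and distinct positive integers $\kappa_{i_1i_2}$. Our general results use only the following properties.

\begin{assumption}\label{a:in}
On $I_j$, the control is a Borel function of $(x^j,\xi^j,t)$. There is an $\eta\in(0,1/\nu]$, and for every compact set $D$ there is an $M>0$ independent of $\eps$ and $\gamma_1$, such that for $x^j\in D$ and $\|\theta d^j\|\le1/M$ the solution exists on $[t_j,t_{j+1}]$ and
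\begin{align}
\|x^{j+1}-x^j+\theta d^j\|&\le M\|\theta d^j\|^{1+\eta},\label{I1}\\
R_j&\le M\|\theta d^j\|^{1/\nu},\label{I2}\\
\eps\|u(t)\|&\le MR_j\quad\text{for }t\in I_j.\label{I3}
\end{align}
\end{assumption}

Control~\eqref{inner} satisfies this assumption with $\nu=2$, $\eta=1/2$. Indeed, $\eps u$ is a trigonometric polynomial in $t/\eps$ of fixed degree and of size $U\le C\|\theta d^j\|^{1/2}$, which gives~\eqref{I2}. The second order Chen--Fliess expansion gives $x^{j+1}-x^j=\eps\mathcal F(x^j)a+O(\|\eps a\|^{3/2})$, see~\cite[Appendix~B]{GZ20}, which is~\eqref{I1}. Finally, $x(t)-x^j=\sum_if_i(x^j)\int_{t_j}^tu_i\,ds+O(U^2)$. Equivalence of norms in finite dimension yields $R_j\ge cU-CU^2$, and hence~\eqref{I3}.

Such inner loops exist for every $\nu$. In the first half of $I_j$, move forth and back along $f_1$ over a distance $\|\theta d^j\|^{1/\nu}$. In the second half, steer to $x^j-\theta d^j$. This can be done with $\eps\|u\|\le C\|\theta d^j\|^{1/\nu}$, since the control distance is locally bounded by a multiple of the $\nu$-th root of the Euclidean one~\cite{NSW85}. For $d^j\ne0$ one control serves all nearby data, so a countable cover gives a Borel choice.

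The \emph{outer loop} is built from
\begin{equation}\label{outer}
g(y,t)=\Im\big(G(y)v(t)\big),\qquad G=re^{\ii\phi},\qquad v_l(t)=\sqrt{\frac{4\pi k_l}{\mu}}\,e^{2\pi\ii k_lt/\mu},
\end{equation}
where $\mu>0$ and $k_1,\dots,k_n$ are distinct positive integers. This is the law of~\cite{GZ20} in complex notation, with the generating functions $r\sin\phi$, $r\cos\phi$ in every channel. We compare two ways to feed it:
\begin{align}
\dot\xi(t)&=g\big(J(x(t)),t\big)&&\text{(continuous measurement, as in~\cite{GZ20})},\label{cont}\\
\dot\xi(t)&=g\big(J(x^j),t\big),\quad t\in I_j&&\text{(sampled measurement)}.\label{samp}
\end{align}
The point $(x^*,x^*)$ is an equilibrium only if $G(0)=0$, so we assume this throughout.

\begin{definition}
The function $G$ has \emph{order} $q\ge1$ if $r,\phi\in C^1(0,\infty)$ and, on every bounded interval,
\[
r(z)\asymp z^{q/2},\qquad\phi'(z)\asymp1/z,\qquad|r'(z)|\le Cz^{q/2-1}.
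\]
It is \emph{regular} if, in addition, $G\in C^2(0,\infty)$ and $|G''(z)|\le Cz^{q/2-2}$ on bounded intervals.
\end{definition}

\begin{remark}\label{r:one}
Every vanishing $G$ admitted by~\cite[Theorem~1]{GZ20} has order one. That theorem requires $r^2\phi'\equiv\gamma_2>0$ and local Lipschitz continuity of $G\circ J$. The latter gives $|G'(z)|\le C/\sqrt z$, so $r\le C\sqrt z$. Since $\gamma_2/r=r\phi'\le|G'|$, we also have $r\ge c\sqrt z$, and then $\phi'=\gamma_2/r^2\asymp1/z$.
\end{remark}

\subsection{Stability conditions}

We call the dither \emph{transversal} if
\begin{equation}\label{trans}
\text{for every }t,\quad\Re v(t)\notin\mathcal D^{\nu-1}(x^*)\quad\text{or}\quad\Im v(t)\notin\mathcal D^{\nu-1}(x^*).
\end{equation}
This holds whenever $\mathcal D^{\nu-1}(x^*)$ lies in a coordinate hyperplane, as for chained systems at the origin. For the unicycle with heading $x_3$, it holds unless $k_1\sin^2x_3^*=k_2\cos^2x_3^*$.

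Next we define perturbations of a given cost $J$. For $\sigma>1$, put $z_k=\sigma^{-k}$ and fix a smooth function $b:\R\to[0,1]$, supported in $(1,\sigma)$ and equal to $1$ on some interval. For $\delta,\varsigma>0$, let
\begin{equation}\label{pert}
J_\omega=\psi_\omega\circ J,\qquad\psi_\omega(z)=z+\varsigma\sum_{k\ge1}\omega_kz_k^{1+\delta}\,b(z/z_k),
\end{equation}
where the $\omega_k$ are independent and uniformly distributed on $[-1,1]$. We have $|\psi_\omega'-1|+z|\psi_\omega''|\le C\varsigma z^\delta$, and $\psi_\omega(z)=z$ for $z\ge1$. Hence, for small $\varsigma$, each $J_\omega$ is a cost with $\|J_\omega-J\|_{C^2}\le C\varsigma$. It has the same level sets as $J$ and the same Hessian at $x^*$. One may view $\psi_\omega$ as a slight nonlinearity of the sensor.

\begin{theorem}\label{t:unst}
Let Assumption~\ref{a:in} and condition~\eqref{trans} hold, let $\mu>0$, let $G$ have order $q\in[1,\nu)$, and let $0<3\delta<\min\{\eta,\nu-q\}$. Then there exist $\sigma>1$ and $\bar\eps>0$ with the following property. For every cost $J$ with minimizer $x^*$, every $\theta>0$ and every sufficiently small $\varsigma>0$, there are $c,C>0$ such that, if
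\[
\eps\le\bar\eps,\qquad\gamma_1=\theta/\eps,\qquad0<\rho\le c\,\eps^{1/(\nu-q-3\delta)},
\]
then the closed loop~\eqref{sys},~\eqref{cont} with the cost $J_\omega$ satisfies $\rho^*\ge\rho$ with probability at least $1-C\rho^\delta$.

In particular, for each $\eps\le\bar\eps$ and each $\gamma_1>0$, the point $(x^*,x^*)$ is unstable for almost every $\omega$.
\end{theorem}

The proof is in Appendix~B. It shows that solutions starting at a distance $s$ from the equilibrium escape within $O(\ln\ln(1/s))$ sampling periods.

\begin{remark}\label{r:flat}
Orders $q\ge\nu$ do not give exponential stability either, for any cost, if $\theta\in(0,1]$ is fixed and $\eps$ is small. Put $s_j=\|\xi^j-x^*\|$. Near the equilibrium,~\eqref{I1} and~\eqref{I2} give
\[
\|\xi^{j+1}-\xi^j\|\le C\eps(s_j^q+\|d^j\|),\qquad\|d^{j+1}\|\le(1-\theta/2)\|d^j\|+\|\xi^{j+1}-\xi^j\|.
\]
So the inequality $\|d^j\|\le s_j^q$ propagates, and $s_{j+1}\ge s_j-2C\eps s_j^q$. A solution with $x^0=\xi^0\ne x^*$ that stays near the equilibrium therefore cannot converge exponentially.
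\end{remark}

For order one, the lower bound of Theorem~\ref{t:unst} is essentially attained.

\begin{theorem}\label{t:up}
Let Assumption~\ref{a:in} hold, let $G$ be regular of order one, and fix a cost $J$, $\theta\in(0,1]$ and $\Delta>0$. For every sufficiently small $\mu>0$ there exist $\bar\eps,C,\lambda>0$ such that, for $\eps\le\bar\eps$ and $\gamma_1=\theta/\eps$, each solution of~\eqref{sys},~\eqref{cont} with $J(\xi^0)\le\Delta^2$ and $\|d^0\|\le\bar\eps$ satisfies
\begin{equation}\label{upper}
\|x(t)-x^*\|\le C\big(\|\xi^0-x^*\|+\|d^0\|^{1/\nu}\big)e^{-\lambda t}+C\eps^{1/(\nu-1)},\qquad t\ge0.
\end{equation}
\end{theorem}

The proof is in Appendix~C.

\begin{remark}
Under~\eqref{trans}, no larger exponent of $\eps$ in~\eqref{upper} is valid for all costs. Indeed, apply Theorem~\ref{t:unst} with $q=1$ and $\eps=2^{-i}$. By the Borel--Cantelli lemma, almost every $J_\omega$ has $\rho^*\ge c\,\eps^{1/(\nu-1-3\delta)}$ for all large $i$, and $\delta$ can be taken arbitrarily small.
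\end{remark}

We turn to sampled measurements. Fix $\theta\in(0,1]$ and an integer $N>2\max_lk_l$, and set
\begin{equation}\label{scales}
\eps=\mu/N,\qquad\gamma_1=\theta N/\mu .
\end{equation}
The relevant angles are
\[
\vartheta_l=\frac{\pi k_l}{N}+\arg\big(e^{2\pi\ii k_l/N}-1+\theta\big),\qquad\chi(z)=\arg\big(G'(z)\overline{G(z)}\big),
\]
with both arguments in $(0,\pi)$. The first is the phase lag of the inner loop and the hold at the $l$-th dither frequency.

\begin{theorem}\label{t:samp}
Let Assumption~\ref{a:in} hold, let $J$ be a cost, and let $G$ be regular of order one. Consider~\eqref{sys},~\eqref{samp} with the parameters~\eqref{scales}.
\begin{itemize}
\item[(a)] Suppose that, for some $\Delta>0$,
\begin{equation}\label{phase}
\inf_{0<z\le4\Delta^2}\sin\big(\chi(z)+\vartheta_l\big)>0,\qquad l=1,\dots,n.
\end{equation}
Then there exist $\bar\mu,\bar d,C,\lambda>0$ such that, for $\mu\le\bar\mu$, each solution with $J(\xi^0)\le\Delta^2$ and $\|d^0\|\le\bar d$ satisfies
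\begin{equation}\label{expo}
\|\xi(t)-x^*\|\le CE_0e^{-\lambda t},\qquad\|x(t)-x^*\|\le C\big(E_0e^{-\lambda t}\big)^{1/\nu},\qquad t\ge0.
\end{equation}
\item[(b)] Suppose that $G'\overline G$ has a limit as $z\downarrow0$, with argument $\chi_0$, and that $\sin(\chi_0+\vartheta_l)<0$ for some $l$. Then $(x^*,x^*)$ is unstable for all sufficiently small $\mu$.
\end{itemize}
\end{theorem}

The proof is in Appendix~D. Estimate~\eqref{expo} implies asymptotic stability in the sense of Lyapunov. Its H\"older form is the usual meaning of exponential stability for nonholonomic systems~\cite{MM97}.

\begin{remark}
The proof in~\cite{GZ20} uses $\gamma_1\mu\to\infty$ and $\eps\gamma_1\to0$ as $\mu\to0$. In~\eqref{scales} both products are constant, so a single fast time scale suffices. For example, if $r$ is nondecreasing, then $\chi\le\pi/2$. For $\theta=1$ we have $\vartheta_l=3\pi k_l/N$, and~\eqref{phase} holds for every $\Delta$ as soon as $N>6\max_lk_l$.
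\end{remark}

\section{Example}\label{s:ex}

The question in~\cite{GZ20} was raised for the Brockett integrator
\begin{equation}\label{bro}
\dot x_1=u_1,\qquad\dot x_2=u_2,\qquad\dot x_3=u_1x_2-u_2x_1,\qquad J(x)=\|x\|^2,
\end{equation}
with control~\eqref{inner}, $S_1=\{1,2\}$, $S_2=\{(1,2)\}$, and $\kappa_{12}=\kappa$. Here
\[
a_1=-\gamma_1(x_1-\xi_1),\quad a_2=-\gamma_1(x_2-\xi_2),\quad a_{12}=\frac{\gamma_1}{2}(x_3-\xi_3+x_2\xi_1-x_1\xi_2).
\]
In this case no perturbation of the cost is needed.

\begin{theorem}\label{t:bro}
Let $G$ have order one, let $\mu,\theta>0$, and let $0<\bar\eps<\mu/k_3$. There is a $c>0$ such that, for all $\eps\le\bar\eps$ and $\gamma_1=\theta/\eps$, the closed loop~\eqref{bro},~\eqref{inner},~\eqref{cont} has solutions with $x^0=\xi^0$ arbitrarily close to $0$ and $\sup_t\|x(t)\|\ge c\eps$. In particular, the origin is unstable.
\end{theorem}

The proof is in Appendix~E. It also applies when the three channels use different functions of order one. In view of Remark~\ref{r:one}, the theorem answers the question of~\cite{GZ20} in the negative. For regular $G$, fixed $\theta\le1$ and small fixed $\mu$, it combines with Theorem~\ref{t:up} to give
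\[
\rho^*\asymp\eps\quad\text{as }\eps\to0 .
\]

The simulation in~\cite{GZ20} uses $k=(1,2,3)$, $\mu=1$, $\eps=1/4$, and
\[
r(z)=\sqrt{\tanh(z/2)},\qquad\phi(z)=2\ln(e^z-1)-z .
\]
This $G$ equals $z^{1/2+2\ii}$ times a smooth nonvanishing function on $[0,\infty)$, and $r^2\phi'=1$. So it is regular of order one, and Theorem~\ref{t:bro} covers these parameter values.

Now keep $G$ and $k$, take $\theta=1$, and sample the measurement. We have $G'\overline G=\frac14\cosh^{-2}(z/2)+\ii$, so that $\chi_0=\arctan4$ and $\chi<\pi/2$. The largest lag is $\vartheta_3=9\pi/N$, and $9\pi/(\pi-\arctan4)\approx15.6$. By Theorem~\ref{t:samp}, for small $\mu$ the optimum is unstable if $7\le N\le15$, and locally exponentially stable if $N\ge16$. For $N\ge18$, condition~\eqref{phase} holds for every $\Delta$.

\section{Conclusions \& Future work}\label{s:con}

Under continuous measurement, the detours that a nonholonomic plant makes to correct small errors excite the extremum seeker and destabilize the optimum. Reading the cost in step with the inner loop removes this effect.

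Several points are not settled here. We prove Lyapunov instability, but not that typical solutions fail to converge. For general plants, Theorem~\ref{t:unst} needs transversality and leaves out a null set of costs. For orders $q\ge\nu$, which lie outside the class of~\cite{GZ20}, Remark~\ref{r:flat} excludes only exponential stability. Classical solutions without sampling, and costs with an unknown minimal value, are not treated.

\appendix
\section{Auxiliary results}

In all appendices we translate the coordinates so that $x^*=0$. The first lemma says that an error in a direction of highest degree forces a large excursion.

\begin{lemma}\label{l:exc}
Let Assumption~\ref{a:in} hold and fix $\theta>0$. There are $c,C>0$, independent of $\eps$, such that $E_j\le c$ implies
\[
|w^\top d^j|\le C\big(R_j^\nu+E_j^{1+\eta}\big)\quad\text{for every unit vector }w\perp\mathcal D^{\nu-1}(0).
\]
\end{lemma}

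\begin{proof}
By the existence of privileged coordinates~\cite[Chapter~2]{Jean14}, there is a smooth function $h$ near $0$, depending linearly on $w$, such that $\nabla h(0)=w$ and
\[
L_{f_{i_1}}\cdots L_{f_{i_l}}h(0)=0\quad\text{for }1\le l<\nu .
\]
(For $\nu=2$ one can take $h=w^\top x$.) Let $M_l$ be the supremum of $|L_{f_{i_1}}\cdots L_{f_{i_l}}h(x(t))|$ over $t\in I_j$ and all indices. Then $M_{\nu-1}\le C(E_j+R_j)$. Since $\int_{I_j}\|u\|\,dt\le MR_j$ by~\eqref{I3}, integration along the solution gives $M_l\le CE_j+CR_jM_{l+1}$ for $1\le l<\nu-1$. Hence $M_1\le C(E_j+R_j^{\nu-1})$, and
\[
|h(x^{j+1})-h(x^j)|\le CR_jM_1\le C(R_jE_j+R_j^\nu).
\]
By~\eqref{I1} and Taylor's formula, $h(x^{j+1})-h(x^j)=-\theta w^\top d^j+O(E_j^{1+\eta})$. Finally, $R_j\le CE_j^\eta$ by~\eqref{I2}.
\end{proof}

The second lemma finds, at every scale, a band of cost values to which the outer loop is sensitive.

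\begin{lemma}\label{l:sens}
Let $G$ have order $q$, fix $\mu$, and let~\eqref{trans} hold. There exist $\sigma\in(1,2]$, $\bar\eps\in(0,1]$ and $c_1>0$ with the following property. For $\eps\le\bar\eps$ and each $j$ there is a unit vector $w_j\perp\mathcal D^{\nu-1}(0)$ such that every interval $[c_1Z,Z]$, $0<Z\le1$, contains a band $[z_k,\sigma z_k]$ on which
\[
|w_j^\top\partial_yg(y,t)|\ge c_1z_k^{q/2-1}\quad\text{for all }t\in I_j .
\]
\end{lemma}

\begin{proof}
By~\eqref{trans}, continuity and periodicity, we can choose $w_j$ so that $V=w_j^\top v(t_j)$ satisfies $|V|\ge c$, uniformly in $j$ and $\eps$. With $\tau(y)=\phi(y)+\arg V$,
\[
w_j^\top\partial_yg(y,t_j)=|V|\,(r'\sin\tau+r\phi'\cos\tau).
\]
Since $\phi'\ge c/y$, there is a constant $c'>0$ such that $\tau$ increases by at least $\pi$ on $[c'Z,Z/2]$. Take a zero of $\sin\tau$ in this interval and a band containing it. The band lies in $[c'Z/2,Z]$, and $|\sin\tau|\le C\ln\sigma$ on it, because $\phi'\le C/y$. Moreover, $r\phi'\ge cy^{q/2-1}$ and $|r'|\le Cy^{q/2-1}$. This proves the bound at $t=t_j$ if $\sigma$ is close to $1$. Replacing $t_j$ by $t\in I_j$ changes the expression by at most $C\eps y^{q/2-1}$.
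\end{proof}

The last lemma excludes cancellation along the circular detours of the Brockett integrator. Put
\[
\Phi(Z;\alpha,\vartheta)=\int_0^1\Im\big(e^{\ii\vartheta}G(Z\sin^2\pi\kappa s)\big)\cos\big(\alpha(s-\tfrac12)\big)\,ds .
\]

\begin{lemma}\label{l:wiener}
Let $G$ have order one, $\kappa\in\mathbb N$, and $0<\bar\alpha<2\pi$. There is a $c>0$ such that
\[
\max_{0\le Z\le A}|\Phi(Z;\alpha,\vartheta)|\ge c\sqrt A\quad\text{for all }A\in(0,1],\ \alpha\in[0,\bar\alpha],\ \vartheta\in\R .
\]
\end{lemma}

\begin{proof}
Otherwise there are $A_i$, $\alpha_i\to\alpha$ and $\vartheta_i$ for which the maximum is at most $\sqrt{A_i}/i$. Put $A_i'=A_i/i$ and
\[
H_i(\varrho)=(A_i')^{-1/2}\,\Im\big(e^{\ii\vartheta_i}G(A_i'\varrho^2)\big),\qquad0\le\varrho\le\sqrt i .
\]
These functions vanish at $0$ and have a common Lipschitz constant. A subsequence converges locally uniformly to a Lipschitz function $H$ on $[0,\infty)$. Since $\phi'\ge c/z$, for large $i$ the number $e^{\ii\vartheta_i}G(A_i'\varrho^2)$ is purely imaginary at some $\varrho\in[1,C]$, and there $|H_i(\varrho)|\ge c$. Hence $H\not\equiv0$.

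On the other hand, $|\Phi(A_i'\varrho^2;\alpha_i,\vartheta_i)|\le\sqrt{A_i'/i}$ for $\varrho\le\sqrt i$. In the limit, the bounded function $h(\tau)=e^{-\tau}H(e^\tau)$ satisfies
\[
\int_0^1h\big(\tau+\ln|\sin\pi\kappa s|\big)\,|\sin\pi\kappa s|\cos\big(\alpha(s-\tfrac12)\big)\,ds=0,\qquad\tau\in\R .
\]
After a change of variable this reads $\mathcal K*h=0$ with $\mathcal K\in L^1(\R)$. With $\beta=\alpha/(\pi\kappa)\in[0,2)$, the Fourier transform of $\mathcal K$ at $\gamma\in\R$ is
\[
\int_0^1|\sin\pi\kappa s|^{1+\ii\gamma}e^{\ii\alpha(s-1/2)}\,ds
=\frac{e^{-\ii\alpha/2}}{\pi\kappa}\Big(\sum_{l=0}^{\kappa-1}e^{\ii\alpha l/\kappa}\Big)\int_0^\pi(\sin s)^{1+\ii\gamma}e^{\ii\beta s}\,ds .
\]
The sum is nonzero because $0\le\alpha<2\pi$. By the beta integral~\cite[(5.12.6)]{DLMF}, the last integral equals
\[
\frac{\pi e^{\ii\pi\beta/2}\,\Gamma(2+\ii\gamma)}{2^{1+\ii\gamma}\,\Gamma\big(\frac{3+\beta+\ii\gamma}2\big)\,\Gamma\big(\frac{3-\beta+\ii\gamma}2\big)}\ne0 .
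\]
Wiener's theorem~\cite[Chapter~9]{Rudin} states that the translates of an integrable function with nowhere vanishing Fourier transform span a dense subspace of $L^1(\R)$. Thus $h=0$, a contradiction.
\end{proof}

\section{Proof of Theorem~\ref{t:unst}}

\emph{\underline{Step 0.} Active periods.}
Take $\sigma$, $\bar\eps$, $c_1$ and $w_j$ from Lemma~\ref{l:sens}, and put $p=q+3\delta<\nu$. For small $\varsigma$, the function $\psi_\omega$ is increasing and maps each band $[z_k,\sigma z_k]$ onto itself. The constants below do not depend on $\eps$, $\rho$ or $\omega$. Since $\eps\le1$, we may assume that $\rho$ is as small as needed by decreasing the constant $c$ of the theorem.

Let $\sigma_{11}\|x\|^2\le J(x)\le\sigma_{12}\|x\|^2$ for $\|x\|\le1$, and fix $K\ge2$ with $\sigma_{12}/K^2<c_1\sigma_{11}/4$. Call the period $I_j$ \emph{active} if
\[
0<R_j\le2\rho,\qquad E_j\le\eps R_j^q,\qquad\max_{0\le t\le t_j}\|x(t)\|\le R_j/K .
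\]
Call an active period \emph{successful} if $|w_j^\top d^{j+1}|\ge\eps R_j^p$. In Steps 1--3 the initial condition is fixed.

\medskip
\noindent\emph{\underline{Step 1.} An active period crosses a band not visited before.}
In an active period,
\[
R_j/2\le\sup_{t\in I_j}\|x(t)\|\le2R_j .
\]
Apply Lemma~\ref{l:sens} with $Z=\sigma_{11}R_j^2/4$, and let $k=k(j)$ be the least index that it provides. Then $z_k\asymp R_j^2$. By the choice of $K$, we have $J(x(t))<z_k$ for all $t\le t_j$, whereas $\sup_{I_j}J(x(t))\ge Z\ge\sigma z_k$. Thus $J(x(t))$ crosses the whole band during $I_j$. By~\eqref{I3}, its speed is at most $CR_j^2/\eps$. Therefore
\begin{equation}\label{occ}
\int_{I_j}b\big(J(x(t))/z_k\big)\,dt\ge c\eps .
\end{equation}

\noindent\emph{\underline{Step 2.} Failure is unlikely.}
Let $\mathcal A_{jk}$ be the event that $I_0,\dots,I_j$ are active and $k(j)=k$. On this event the solution does not meet the $k$-th band before $t_j$. Changing $\omega_k$ therefore changes neither the solution on $[0,t_j]$ nor $x(t)$ on $[t_j,t_{j+1}]$, which is determined by $x^j$ and $\xi^j$. So $\mathcal A_{jk}$ does not depend on $\omega_k$, and on this event
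\[
\frac{\partial\,(w_j^\top d^{j+1})}{\partial\omega_k}
=-\varsigma z_k^{1+\delta}\int_{I_j}w_j^\top\partial_yg\big(J_\omega(x(t)),t\big)\,b\big(J(x(t))/z_k\big)\,dt .
\]
By Lemma~\ref{l:sens} and continuity, $w_j^\top\partial_yg$ has one sign on $[z_k,\sigma z_k]\times I_j$. In view of~\eqref{occ}, the derivative has a constant sign and modulus at least $c\eps z_k^{q/2+\delta}\ge c\eps R_j^{q+2\delta}$. Hence, with the other coordinates of $\omega$ fixed, the values of $\omega_k$ for which $I_j$ is unsuccessful form an interval of length at most $CR_j^\delta\le Cz_k^{\delta/2}$.

For fixed $k$, the events $\mathcal A_{jk}$, $j\ge0$, are disjoint by Step~1. They are empty unless $z_k\le C\rho^2$. By Fubini's theorem, the probability that an initial run of active periods contains an unsuccessful one is at most
\begin{equation}\label{fail}
C\sum_{k:\,z_k\le C\rho^2}z_k^{\delta/2}\le C\rho^\delta .
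\end{equation}

\noindent\emph{\underline{Step 3.} Success produces a larger excursion.}
Let $I_j$ be active and successful. Since $\|g(y,t)\|\le Cy^{q/2}$, we have $\|\xi^{j+1}-\xi^j\|\le C\eps R_j^q$. Together with~\eqref{I1}, this gives
\begin{equation}\label{Enext}
E_{j+1}\le C\eps R_j^q .
\end{equation}
Lemma~\ref{l:exc} now yields $\eps R_j^p\le CR_{j+1}^\nu+C\eps R_j^{q+\eta}$. As $\eta>3\delta$, the last term is absorbed for small $\rho$, and
\begin{equation}\label{grow}
R_{j+1}^\nu\ge c_2\,\eps R_j^p
\end{equation}
with a constant $c_2>0$. Consequently $(R_{j+1}/R_j)^\nu\ge c_2\eps(2\rho)^{p-\nu}$. If $\rho\le c\,\eps^{1/(\nu-p)}$ with $c$ small, then $R_{j+1}/R_j$ exceeds both $2K$ and the constant in~\eqref{Enext}. So either $R_{j+1}>2\rho$ or $I_{j+1}$ is active.

\medskip
\noindent\emph{\underline{Step 4.} Conclusion.}
Take $x^0=0$ and $\xi^0=sw_0$. Then $E_0=s$, and $R_0\asymp s^{1/\nu}$ by Lemma~\ref{l:exc} and~\eqref{I2}. Since $q<\nu$, the period $I_0$ is active for all small $s>0$. Outside an event of probability at most~\eqref{fail}, the excursions grow until $R_j>2\rho$, and then $\sup_t\|x(t)\|>\rho$. By~\eqref{grow}, this takes $O(\ln\ln(1/s))$ periods.

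By Fatou's lemma, with probability at least $1-C\rho^\delta$ the escape occurs for infinitely many of the values $s=1/i$. On that event $\rho^*\ge\rho$. Letting $\rho\downarrow0$ shows that $\rho^*>0$ almost surely. \qed

\section{Proof of Theorem~\ref{t:up}}

\emph{\underline{Step 0.} Notations.}
Put $W=\sqrt J$, $\mathcal G=G\circ J$, and $\beta_l=(\pi k_l)^{-1/2}$. On compact sets, $W$ and $\mathcal G$ are Lipschitz, and
\begin{equation}\label{calG}
|\mathcal G(x)|\le C\|x\|,\qquad\|\nabla^2\mathcal G(x)\|\le C/\|x\|\quad(x\ne0).
\end{equation}
We work in a closed ball $D$ that contains $\{W\le2\Delta\}$ in its interior.

\medskip
\noindent\emph{\underline{Step 1.} The outer loop alone.}
Let $\dot{\bar\xi}=g(J(\bar\xi),t)$, with $\bar\xi(0)=\xi$, $W(\xi)\le2\Delta$, and $S=\|\xi\|>0$. Since $\int_0^\mu\|v\|\,dt=O(\sqrt\mu)$, for $t\le\mu$ we have
\[
\bar\xi_l(t)=\xi_l+\sqrt\mu\,\beta_l\Re\big(\mathcal G(\xi)(1-e^{2\pi\ii k_lt/\mu})\big)+O(\mu S).
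\]
Insert this into the equation, expand $\mathcal G$ by means of~\eqref{calG}, and integrate. Orthogonality of the harmonics gives
\[
\bar\xi(\mu)=\xi-\mu\,(r^2\phi')(J(\xi))\,\nabla J(\xi)+O(\mu^{3/2}S).
\]
As $r^2\phi'\asymp1$, there is a $\lambda>0$ such that $W(\bar\xi(\mu))\le e^{-2\lambda\mu}W(\xi)$ for small $\mu$. This also holds for $\xi=0$. From now on $\mu$ is fixed, and constants may depend on it.

\medskip
\noindent\emph{\underline{Step 2.} Boundedness.}
On each period of length $\mu$, compare $\xi$ with the solution $\bar\xi$ that starts at the same point. Gr\"onwall's inequality gives
\[
W\big(\xi((i+1)\mu)\big)\le e^{-2\lambda\mu}W\big(\xi(i\mu)\big)+C\int_{i\mu}^{(i+1)\mu}\|x-\xi\|\,ds .
\]
Hence there is a $d_*>0$ with the following property. As long as $\|x-\xi\|\le d_*$, we have $W(\xi(i\mu))\le2\Delta$, both $x$ and $\xi$ stay in $D$, and
\begin{align}
\|\xi(t)\|&\le Ce^{-2\lambda t}\|\xi^0\|+C\int_0^te^{-2\lambda(t-s)}\|x(s)-\xi(s)\|\,ds,\label{iss}\\
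\|d^{j+1}\|&\le(1-\theta/2)\|d^j\|+C\eps\sup_{I_j}\|x\| .\label{dd}
\end{align}
The second inequality follows from~\eqref{I1}. It gives $\|d^j\|\le C\bar\eps$, so that $\|x-\xi\|\le C\bar\eps^{1/\nu}$ by~\eqref{I2}. For small $\bar\eps$ this is less than $d_*/2$. By continuation, these estimates hold for all $t\ge0$.

\medskip
\noindent\emph{\underline{Step 3.} The residual term.}
Define
\[
w(t)=\big(\|\xi^0\|+\|d^0\|^{1/\nu}\big)e^{-\lambda t}+\eps^{1/(\nu-1)},\qquad A=\sup_{t\ge0}\frac{\|x(t)\|}{w(t)}<\infty .
\]
Note that $\eps\le w^{\nu-1}$, and $w(s)\le e^{\lambda(t-s)}w(t)$ for $s\le t$. Take $\bar\eps$ so small that $(1-\theta/2)e^{\nu\lambda\eps}\le1-\theta/4$. Iterating~\eqref{dd} gives, for $t\in I_j$,
\[
\|d^j\|+\|\xi(t)-\xi^j\|\le Cw(t)^\nu+C\eps Aw(t)\le C(1+A)\,w(t)^\nu .
\]
The left side is at most $1$, so it is bounded by its $\nu$-th root. With~\eqref{I2} we obtain $\|x(t)-\xi(t)\|\le C(1+A)^{1/\nu}w(t)$. By~\eqref{iss}, the same bound holds for $\|\xi(t)\|$, and hence for $\|x(t)\|$. Thus $A\le C(1+A)^{1/\nu}$. Since $\nu>1$, this bounds $A$ independently of $\eps$ and of the initial data, which is~\eqref{upper}. \qed

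\section{Proof of Theorem~\ref{t:samp}}

\emph{\underline{Step 0.} The sampled dynamics.}
We keep $W$, $\mathcal G$ and $\beta_l$ from Appendix~C, and take $\Delta=1$ in part (b). Put $h=\sqrt\mu$, $\zeta_l=e^{2\pi\ii k_l/N}$, and $T_l=\theta/(\zeta_l-1+\theta)$. Define vector fields $F_j$, $Q_j$, $P_j$, which are $N$-periodic in $j$, by their components
\begin{gather*}
(F_j)_l=\beta_l\Re\big(\mathcal G\,(1-\zeta_l)\zeta_l^j\big),\qquad
(Q_j)_l=\beta_l\Re\big(\mathcal G\,(1-T_l)\zeta_l^j\big),\\
(P_j)_l=\beta_l\Re\big(\mathcal G\,(1-T_l\zeta_l^j)\big).
\end{gather*}
They satisfy
\begin{equation}\label{ident}
Q_{j+1}=(1-\theta)Q_j-F_j,\qquad\sum_{i<j}F_i+Q_j=P_j,\qquad\sum_{j<N}F_j=0 .
\end{equation}
Integrating~\eqref{samp} and using~\eqref{I1}, we get
\begin{equation}\label{rec}
\xi^{j+1}=\xi^j+hF_j(x^j),\qquad d^{j+1}=(1-\theta)d^j-hF_j(x^j)+O(\|d^j\|^{1+\eta}).
\end{equation}
The constants in this appendix do not depend on $h$.

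\medskip
\noindent\emph{\underline{Step 1.} One dither period.}
Write
\[
\xi=\xi^0,\quad S=\|\xi\|,\quad p=d^0-hQ_0(\xi),\qquad\xi^+=\xi^N,\quad p^+=d^N-hQ_0(\xi^+).
\]
Assume that $W(\xi)\le2\Delta$ and $\|p\|\le\bar p$, with $\bar p$ and $h$ small. Induction on $j\le N$ in~\eqref{rec} gives
\begin{equation}\label{apriori}
\|d^j\|+\|\xi^j-\xi\|\le C(\|p\|+hS).
\end{equation}
So $F_j(x^j)=F_j(\xi)+O(\|p\|+hS)$, and~\eqref{ident},~\eqref{rec} yield
\begin{align*}
d^j&=hQ_j(\xi)+(1-\theta)^jp+O\big((h+\|p\|^\eta)\|p\|+h^{1+\eta}S\big),\\
x^j&=\xi+hP_j(\xi)+O\big(\|p\|+h^{1+\eta}S\big).
\end{align*}
The first formula with $j=N$, together with~\eqref{apriori}, shows that
\begin{equation}\label{pplus}
\|p^+\|\le(1-\theta/2)\|p\|+Ch^{1+\eta}S .
\end{equation}
In the second formula, $\|hP_j(\xi)\|\le S/2$ for small $h$. Lipschitz continuity and~\eqref{calG} therefore give
\[
F_j(x^j)=F_j(\xi)+hL_{P_j}F_j(\xi)+O\big(\|p\|+h^{1+\eta}S\big),
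\]
where the middle term is read as zero if $\xi=0$. Now sum over $j<N$. The $k_l$ are distinct and less than $N/2$, so only products of equal frequencies survive. We obtain
\begin{equation}\label{xiplus}
\xi^+=\xi-h^2B(J(\xi))\nabla J(\xi)+O\big(h\|p\|+h^{2+\eta}S\big),
\end{equation}
where $B$ is the diagonal matrix with entries
\[
B_l=\frac{N\beta_l^2}2\Re\big(G'\overline G\,(1-\zeta_l)\overline{T_l}\big)
=\frac{N\beta_l^2}2\,|G'G|\,|1-\zeta_l|\,|T_l|\,\sin(\chi+\vartheta_l).
\]
Here we used $\arg(1-\zeta_l)=\pi k_l/N-\pi/2$. Note that $|G'G|\asymp1$, since $G$ has order one.

\medskip
\noindent\emph{\underline{Step 2.} Proof of (a).}
Under~\eqref{phase}, $B_l\asymp1$. So~\eqref{xiplus} gives, for small $h$,
\[
W(\xi^+)\le(1-ch^2)W(\xi)+C_1h\|p\| .
\]
Put $V=W(\xi)+(4C_1/\theta)h\|p\|$. By~\eqref{pplus}, $V^+\le e^{-\lambda h^2}V$ for some $\lambda>0$ and all small $h$. If $\bar d\le\bar p/2$ and $h$ is small, then $V\le2\Delta$ and $\|p\|\le\bar p$ initially, and both inequalities are preserved. Thus Step~1 applies to every dither period, and $V\le CE_0e^{-\lambda t}$ at the times $t=i\mu$. Iterating~\eqref{pplus} gives the same bound for $\|p\|$. By~\eqref{apriori}, $E_j\le CE_0e^{-\lambda t_j}$ for all $j$. On $I_j$ we have $\|\xi(t)-\xi^j\|\le CE_j$ and, by~\eqref{I2}, $\|x(t)-x^j\|\le CE_j^{1/\nu}$. This proves~\eqref{expo}.

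\medskip
\noindent\emph{\underline{Step 3.} Proof of (b).}
Let $H=\nabla^2J(0)$ and $B^0=\lim_{z\downarrow0}B(z)$, so that $B(J(\xi))\nabla J(\xi)=B^0H\xi+o(S)$ as $S\to0$. The matrix $B^0H$ is self-adjoint in the inner product defined by $H$. It is similar to $H^{1/2}B^0H^{1/2}$, which has a negative eigenvalue because $B^0$ does.

Let $U_-$ and $U_+$ be the $H$-norms of the components of $\xi$ in the negative and the nonnegative spectral subspaces of $B^0H$. Put $Y=U_--U_+-Kh\|p\|$, with a large constant $K$. By~\eqref{pplus} and~\eqref{xiplus},
\[
Y^+\ge Y+ch^2U_--h^2\big(Ch^\eta+o(1)\big)S .
\]
If $Y>0$, then $S\le CU_-$. Hence $Y^+\ge(1+ch^2/2)Y$, provided that $h$ is small and the state lies in a small fixed neighborhood of the equilibrium. There are initial states with $Y>0$ arbitrarily close to the equilibrium, and the corresponding solutions must leave this neighborhood. \qed

\section{Proof of Theorem~\ref{t:bro}}

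Constants in this appendix do not depend on $\eps\le\bar\eps$ unless indicated.

\medskip
\noindent\emph{\underline{Step 1.} One sampling period.}
For a state $(x,\xi)$, put
\[
X=\|x\|+\|\xi\|,\qquad Z=\frac{2\theta}{\pi\kappa}\,|x_3-\xi_3+x_2\xi_1-x_1\xi_2| .
\]
Evaluate these quantities at $(x^j,\xi^j)$. For $t=t_j+\eps s$, $0\le s\le1$, integration of~\eqref{inner} gives
\begin{equation}\label{circle}
\begin{pmatrix}x_1(t)\\x_2(t)\end{pmatrix}
=\begin{pmatrix}x^j_1-\theta s\,d^j_1\\x^j_2-\theta s\,d^j_2\end{pmatrix}
+\frac{\sqrt Z}2\begin{pmatrix}\pm\sin2\pi\kappa s\\1-\cos2\pi\kappa s\end{pmatrix}.
\end{equation}
The second difference of $x_2$ at $s=0,\frac1{2\kappa},\frac1\kappa$ equals $-2\sqrt Z$. Hence
\begin{equation}\label{size}
\sup_{t\in I_j}\|x(t)\|\ge\sqrt Z/2 .
\end{equation}

Suppose that $X\le1$. Then $Z\le CX$, and $x_3$ changes by $O(X)$ on $I_j$. So~\eqref{circle} gives
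\[
\|x(t)\|=\sqrt Z\,|\sin\pi\kappa s|+O(X).
\]
In particular, $\|x^{j+1}\|\le CX$ and $\|\xi^{j+1}\|\le X+C\eps\sqrt X$. Put $\alpha=2\pi k_3\eps/\mu$, which is at most $2\pi k_3\bar\eps/\mu<2\pi$. The map $\varrho\mapsto G(\varrho^2)$ is locally Lipschitz, and $\sin^2\pi\kappa s$ is symmetric about $s=1/2$. Therefore
\[
\xi_3^{j+1}=\eps\sqrt{4\pi k_3/\mu}\ \Phi\big(Z;\alpha,\alpha(j+\tfrac12)\big)+O(X).
\]
The values $X^+$, $Z^+$ at time $t_{j+1}$ thus satisfy
\begin{equation}\label{onestep}
X^+\le C\big(X+\eps\sqrt X\big),\qquad Z^+\ge c\eps\big|\Phi\big(Z;\alpha,\alpha(j+\tfrac12)\big)\big|-CX .
\end{equation}

\noindent\emph{\underline{Step 2.} Evolution of a segment.}
Let $\mathcal C_0$ be the segment of initial states $x^0=\xi^0=(0,0,s)^\top$, $0\le s\le s_0$, and let $\mathcal C_j$ be its image at time $t_j$. The one-step map is continuous and fixes the origin. So $\mathcal C_j$ is compact and connected, and it contains the origin. Define
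\[
X_j=\eps^{-2}\max_{\mathcal C_j}X,\qquad A_j=\eps^{-2}\max_{\mathcal C_j}Z .
\]
By connectedness, $Z$ takes every value in $[0,\eps^2A_j]$ on $\mathcal C_j$. Hence Lemma~\ref{l:wiener} and~\eqref{onestep} provide constants $c_1,C_1>0$ such that
\begin{equation}\label{XA}
X_{j+1}\le C_1\sqrt{X_j},\qquad A_{j+1}\ge2c_1\sqrt{A_j}-C_1X_j
\end{equation}
whenever $X_j$ and $A_j$ are below a suitable constant.

Put $K=C_1^2c_1^{-4/3}$, and choose $\bar A>0$ so small that the conditions
\begin{equation}\label{inv}
0<A_j\le\bar A,\qquad X_j\le KA_j^{2/3}
\end{equation}
imply~\eqref{XA}, as well as $C_1X_j\le c_1\sqrt{A_j}$ and $c_1\sqrt{A_j}\ge2A_j$. Under~\eqref{inv} we then have
\[
A_{j+1}\ge c_1\sqrt{A_j}\ge2A_j,\qquad X_{j+1}\le C_1\sqrt K\,A_j^{1/3}\le KA_{j+1}^{2/3}.
\]
So~\eqref{inv} propagates until $A_j>\bar A$, and this happens after finitely many steps.

\medskip
\noindent\emph{\underline{Step 3.} The first period.}
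On $I_0$ the plant is at rest, because $d^0=0$. At time $t_1$, therefore,
\[
Z=\frac{2\theta}{\pi\kappa}\,\Big|\Im\Big(G(s^2)\int_0^\eps v_3(t)\,dt\Big)\Big| .
\]
The integral is nonzero since $0<\alpha<2\pi$. The phase of $G(s^2)$ increases by at least $\pi$ on an interval $[cs_0,s_0]$. Hence $A_1\asymp X_1\asymp s_0$, with constants that may depend on $\eps$. It follows that~\eqref{inv} holds at $j=1$ for all sufficiently small $s_0$.

By Step~2, some solution starting in $\mathcal C_0$ reaches a state with $Z>\bar A\eps^2$. By~\eqref{size}, this solution satisfies $\sup_t\|x(t)\|\ge\frac12\sqrt{\bar A}\,\eps$. The constant $\bar A$ depends on neither $s_0$ nor $\eps$, which proves the theorem. \qed

\end{document}
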